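# Dynamic Event-Triggered Distributed Optimization with a Cost-Independent Exponential Rate

Claude

*Autonomous unpublished manuscript*

**Abstract—We study event-triggered minimization of a sum of strongly convex local costs with locally Lipschitz Hessians. Existing event-triggered algorithms have guaranteed rates that deteriorate with the condition number. We give a globally convergent algorithm whose exponential rate and minimum inter-event times depend on neither the costs nor the dimension. The costs enter the error bound only through a finite transient and a multiplicative constant. The graph may be directed, unbalanced and time-varying, provided that it is uniformly jointly strongly connected. The agents share a clock and know their own link weights and the constants of their own costs, but need no identifiers and no global parameters. All but finitely many messages consist of one vector, one scalar and a tag. On a fixed undirected graph, the rate can be made arbitrarily close to that of Laplacian consensus with continuous communication.**

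## I. Introduction

In distributed optimization, a network of agents minimizes a sum of private costs by exchanging messages with neighbors. When messages are expensive, the quantity of interest is the accuracy gained per message. It is usually limited both by the network and by the condition number $\kappa$ of the costs.

First-order methods converge linearly even on time-varying digraphs if the step-size is tuned to the network [1]. Pang [2], [3] obtained linear convergence on unreliable digraphs without such tuning, by dual ascent. The best possible worst-case dependence of first-order methods on the condition number is $\sqrt\kappa$ [4].

Second-order methods can remove this dependence. Newton–Raphson consensus [5], [6] exchanges Hessians continually and needs a small time-scale parameter. The method in [7] has a local rate independent of $\kappa$ on a fixed undirected graph. It sends compressed Hessians at every iteration and is tuned with global constants. Related local rates are known with a central server [8]. On a fixed graph, superlinear convergence is possible if every agent's data is relayed to all others at each iteration [9].

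Event-triggered communication was introduced into continuous-time optimization in [10], [11]. Du, Yi, George, Johansson and Yang [12] combined the zero-gradient-sum (ZGS) flow [13] with a dynamic trigger [14] and proved exponential convergence on fixed undirected graphs. Their rate decreases with an upper bound on the Hessians. They bound the inter-event times only for special parameters, and they leave directed graphs open. Later work gives asymptotic convergence on balanced switching digraphs [15], sublinear rates on unbalanced switching digraphs [16], and linear rates that depend on $\kappa$ on fixed unbalanced digraphs [17].

*Statement of Contributions:* We keep the assumption of [12] on the costs. We assume in addition that the agents share a clock and know the convexity and Hessian Lipschitz constants of their own costs. Our main result, Theorem 2, improves [12, Theorem 1] in three ways.

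1. After a finite transient, the error decays at an exponential rate that is independent of the costs and of the dimension. Only finitely many matrices are ever transmitted.
2. The graph may be any uniformly jointly strongly connected digraph, and no parameter is tuned to it.
3. The inter-event times have an explicit lower bound that depends only on a design constant and the agent's out-degree.

Compared with the event-triggered methods above and with accelerated first-order methods, $\kappa$ no longer multiplies $\log(1/\epsilon)$ in the time needed to reach accuracy $\epsilon$. Compared with [5]–[9], the exchange of second-order information stops, and neither a server, identifiers nor global constants are used. To our knowledge, no earlier algorithm combines these properties. The transient does depend on $\kappa$, and we do not claim an optimal dependence on the graph.

Several ingredients are borrowed. Using curvature as a push-sum weight [18] is Pang's idea [2]. Averaging Hessians comes from [5], and reusing an old Hessian is classical, see [19]. Dynamic triggers with guaranteed waiting times appear in [20], [21], and doubling a horizon after a failure is a standard device.

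Section II fixes notation and Section III states the problem. Section IV contains the algorithm and its analysis. Section V gives an example and Section VI concludes.

## II. Preliminaries

There are $N\ge2$ agents. At time $t$, agent $j$ can send to agent $i\neq j$ if $a_{ij}(t)>0$, and $a_{ij}(t)=0$ otherwise. The weights are piecewise constant, with finitely many switches on bounded intervals. The out-degree of $j$ is $d_j(t)=\sum_i a_{ij}(t)$.

A graph is *balanced* if $\sum_j a_{ij}=d_i$ for all $i$. For a fixed, balanced, strongly connected graph with Laplacian $L$, let $\lambda_2>0$ be the second smallest eigenvalue of $(L+L^\top)/2$. If $\eta$ is the mean of $x_1,\dots,x_N$, then

$$\sum_{i,j}a_{ij}\|x_i-x_j\|^2\ge2\lambda_2\sum_i\|x_i-\eta\|^2. \tag{1}$$

Also $\lambda_2\le2\min_i d_i$, as one sees by testing (1) on a coordinate vector.

Vector norms are Euclidean. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order.

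## III. Problem Formulation and Motivation

The agents seek the minimizer $x^*$ of $f=\sum_{i=1}^Nf_i$ on $\mathbb R^n$, where only agent $i$ knows $f_i$.

**Assumption 1.** *Every $f_i$ is $C^2$ with $\nabla^2f_i\succeq m_iI$ for some $m_i>0$, and $\nabla^2f_i$ is locally Lipschitz.*

**Assumption 2.** *The out-degrees satisfy $d_i(t)\le\bar d_i$. There are $T,a>0$ such that, for every $t\ge0$, the links with $\int_t^{t+T}a_{ij}\ge a$ form a strongly connected digraph.*

Agent $i$ knows $m_i$ and $\bar d_i$. For each $c$ it knows a Lipschitz constant $\ell_i(c)$ of $\nabla^2f_i$ on the ball of radius $2$ about $c$, with $\ell_i$ bounded on bounded sets. It can tell its own links apart and knows their current weights. The agents share a clock, and transmission is instantaneous. They do not know $N$, $T$ or $a$.

As in [15], a sender repeats its last broadcast over a link when that link comes up. This repetition is not counted as an event, and it never occurs on a fixed graph.

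We say that the agents *flood* elements of a totally ordered set if each keeps the largest element it has seen and sends it once over each outgoing link, as soon as that link is up. Under Assumption 2, every window of length $T$ informs at least one new agent. Hence, within time $NT$, every agent holds the flooded element or a larger one.

In the ZGS flow, directions of high curvature determine the convergence rate, while directions of low curvature determine how often agents must communicate. A larger gain speeds up both, so it cannot remove the ratio $\kappa$. Our approach is to make the local curvatures equal without changing the minimizer of the sum.

## IV. Distributed Algorithm with a Dynamic Event-Triggered Mechanism

We first construct an event-triggered ZGS algorithm for digraphs, whose rate still depends on $\kappa$. We then combine three copies of it.

### A. A ZGS algorithm for unbalanced time-varying digraphs

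Agent $i$ holds an estimate $x_i$ and a scalar weight $w_i$. It broadcasts both at times $0=t_1^i<t_2^i<\cdots$. Let $\hat x_i,\hat w_i$ be the last broadcast values, let $e_i=\hat x_i-x_i$, and let $x_i^*$ minimize $f_i$. The dynamics are

$$\dot w_i=\sum_ja_{ij}\hat w_j-d_i\hat w_i,\qquad w_i(0)=m_i, \tag{2a}$$

$$\big(\nabla^2f_i(x_i)+(w_i-m_i)I\big)\dot x_i=\sum_ja_{ij}\hat w_j(\hat x_j-x_i)-d_i\hat w_ie_i,\qquad x_i(0)=x_i^*. \tag{2b}$$

**Remark 1.** *On a balanced graph with all $m_i=m$, we have $w_i\equiv m$, and (2) is the flow of [12] with gain $m$. In general, define $y_i$ and $F_i$ by*

$$\dot y_i=\sum_ja_{ij}\hat w_j\hat x_j-d_i\hat w_i\hat x_i,\quad y_i(0)=0,\qquad F_i(x)=f_i(x)+\frac{w_i-m_i}{2}\|x\|^2-y_i^\top x .$$

*While $w_i>0$, the function $F_i$ is $w_i$-strongly convex. Differentiating $\nabla F_i(x_i)=0$ shows that its minimizer is the solution of (2b). Summing over the agents gives, at all times,*

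$$\sum_iw_i=\sum_im_i,\qquad\sum_iy_i=0,\qquad\sum_iF_i=f. \tag{3}$$

*This replaces the zero-gradient-sum property.*

Fix any $\sigma\in(0,1)$ and put $\nu=\sqrt\sigma$. Agent $i$ sets

$$\tau_i=\frac{\sigma}{4\bar d_i},\qquad\beta_i=\frac1{3\tau_i},\qquad p_i=\sum_ja_{ij}\hat w_j\|\hat x_j-x_i\|^2,\qquad r_i=d_i\hat w_i\|e_i\|^2 .$$

It chooses any $\theta_i>0$ and $\chi_i(0)>0$, and uses the internal variable and triggering law

$$\dot\chi_i=-\beta_i\chi_i+\sigma p_i-r_i, \tag{4}$$

$$t^i_{k+1}=\inf\big\{t\ge t^i_k+\tau_i:\ \theta_i(r_i-\sigma p_i)\ge\chi_i\ \text{ or }\ w_i\notin(\hat w_i/2,\,2\hat w_i)\big\}. \tag{5}$$

Events of agent $i$ are at least $\tau_i$ apart by construction. The first lemma shows that this forced silence is harmless, whatever the cost and whatever the neighbors send.

**Lemma 1.** *At all times $w_i\ge\hat w_i/2>0$ and $\chi_i>0$. Moreover, for $s\le t$,*

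$$\|x_i(t)-x_i(s)\|^2\le\Big(\frac1{w_i(s)}+\int_s^t\frac{2d_i\hat w_i}{w_i^2}\Big)\int_s^t(p_i+r_i). \tag{6}$$

*Proof:* We drop the index $i$. During the waiting time after an event $t_k$, (2a) gives

$$w(t)\ge\hat w\,\big(1-\bar d_i(t-t_k)\big)\ge\tfrac34\hat w .$$

After the waiting time, (5) keeps $w\ge\hat w/2$. By induction over the events, $w>0$, so the solution exists for all $t\geq 0$.

The matrix in (2b) is at least $wI$, and $\sum_ja_{ij}\hat w_j+d\hat w=\dot w+2d\hat w$. The Cauchy–Schwarz inequality therefore gives

$$\|\dot x\|\le w^{-1}\sqrt{(\dot w+2d\hat w)(p+r)} .$$

Integrate, apply Cauchy–Schwarz again, and use $\int_s^t\dot w/w^2\le1/w(s)$. This proves (6).

Now suppose $\chi(t_k)>0$. For $t\in[t_k,t_k+\tau_i]$, put $J_p=\int_{t_k}^tp$ and $J_r=\int_{t_k}^tr$. Since $\bar d_i\tau_i\le1/4$, the lower bound on $w$ gives $\int_{t_k}^t2d\hat w/w^2\le2/(3\hat w)$. By (6),

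$$\hat w\|e\|^2\le\tfrac53(J_p+J_r)\quad\text{on }[t_k,t].$$

Multiplying by $d$ and integrating yields $J_r\le\frac{5\sigma}{12}(J_p+J_r)$, hence $J_r\le\frac57\sigma J_p$. Because $e^{\beta_i\tau_i}=e^{1/3}<7/5$, equation (4) gives

$$e^{\beta_i(t-t_k)}\chi(t)\ge\chi(t_k)+\sigma J_p-\tfrac75J_r\ge\chi(t_k)>0 .$$

Between $t_k+\tau_i$ and $t_{k+1}$, (5) implies $\dot\chi\ge-(\beta_i+1/\theta_i)\chi$. Thus $\chi$ stays positive. ∎

The following constants are used only in the analysis:

$$\bar d=\max_i\bar d_i,\qquad\tau=\max_i\tau_i,\qquad\bar m=\frac1N\sum_im_i,\qquad T_1=T+\tau,$$

$$t_w=NT_1,\qquad\delta=\min\{1,a/2\}\,e^{-2\bar dT_1},\qquad\underline w=\tfrac12\bar m\,\delta^N .$$

**Lemma 2.** *Under Assumption 2, $w_i(t)\ge\underline w$ and $\hat w_i(t)\ge\underline w$ for all $i$ and all $t\ge t_w$.*

*Proof:* By Lemma 1, $\dot w_i\ge-2\bar dw_i+\sum_ja_{ij}\hat w_j$. Thus $w_j(s)\ge\omega$ implies $w_j(u)\ge\omega e^{-2\bar d(u-s)}$ for $u\ge s$. It also implies

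$$\hat w_j(u)\ge\tfrac12\omega e^{-2\bar d(u-s)}\qquad\text{for }u\ge s+\tau. \tag{7}$$

Indeed, if the last event of $j$ up to time $u$ occurred at or after $s$, then (7) follows from the bound on $w_j$. Otherwise the waiting time has expired, and (5) gives $\hat w_j(u)>w_j(u)/2$.

Suppose $w_j(s)\ge\omega$ for all $j$ in a nonempty proper subset $\mathcal U$ of the agents. By Assumption 2, some $j\in\mathcal U$ and $i\notin\mathcal U$ satisfy $\int_{s+\tau}^{s+T_1}a_{ij}\ge a$. Then

$$w_i(s+T_1)\ge\int_{s+\tau}^{s+T_1}e^{-2\bar d(s+T_1-u)}a_{ij}(u)\hat w_j(u)\,du\ge\tfrac12a\omega e^{-2\bar dT_1}.$$

So all agents in $\mathcal U\cup\{i\}$ have weight at least $\delta\omega$ at time $s+T_1$.

By (3), some agent has weight at least $\bar m$ at time $t-NT_1$. After $N-1$ such steps, all agents have weight at least $\bar m\delta^{N-1}$ at time $t-T_1$. One more application of the decay bound and (7) completes the proof. ∎

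Define $W_0=f(x^*)-\sum_if_i(x_i^*)+\frac1{2\nu}\sum_i\chi_i(0)$ and

$$\alpha(\kappa)=\frac{(1-\nu)\,\delta^N}{48N^3T\,(1+4\bar dT+1/a)\,(\kappa+N)}. \tag{8}$$

**Theorem 1.** *Let every $f_i$ be $C^2$ and $m_i$-strongly convex, and let Assumption 2 hold. Let $\nabla^2f_i\preceq\Theta I$ for all $i$ on the ball $\|x-x^*\|^2\le2W_0/\underline w$, and put $\kappa=\Theta/\bar m$. Then (2), (4), (5) satisfy*

$$\|x_i(t)-x^*\|^2\le\frac{2W_0}{\underline w}\,e^{-2\alpha(t-t_w-T)},\qquad t\ge t_w, \tag{9}$$

*with $\alpha=\alpha(\kappa)$. If the graph is fixed and balanced and all $m_i$ are equal, then (9) also holds with $\alpha=\frac{1-\nu}{1+\nu}\frac{\lambda_2}{\kappa}$.*

*Proof:* Let $V=f(x^*)-\sum_iF_i(x_i)$. By (3) and the optimality of $x^*$, for every $\eta\in\mathbb R^n$,

$$\sum_i\frac{w_i}2\|x_i-x^*\|^2\le V\le\sum_i\big(F_i(\eta)-F_i(x_i)\big). \tag{10}$$

Since $\nabla F_i(x_i)=0$, we have $\frac{d}{dt}F_i(x_i)=\frac12\dot w_i\|x_i\|^2-\dot y_i^\top x_i$. Collecting the terms of each link gives

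$$\dot V=-\frac12\sum_{i,j}a_{ij}\hat w_j\big(\|x_i-\hat x_j\|^2-\|x_j-\hat x_j\|^2\big)=\frac12\sum_i(r_i-p_i). \tag{11}$$

Put $Z=\frac1{2\nu}\sum_i\chi_i>0$, $W=V+Z$ and $\beta=\min_i\beta_i$. Then $W(0)=W_0$, and (4) and (11) give

$$\dot W\le-\frac{1-\nu}2\sum_i\Big(p_i+\frac{r_i}{\nu}\Big)-\beta Z. \tag{12}$$

Hence $W$ is nonincreasing. By (10) and Lemma 2, all $x_i(t)$ with $t\ge t_w$ lie in the ball of the statement. On that ball, $\nabla^2F_i\preceq(\Theta+N\bar m)I$.

Fix $t\ge t_w$ and put

$$D_i=\int_t^{t+T}(p_i+r_i),\qquad D=\sum_iD_i,\qquad B=1+4\bar dT .$$

By (6) and Lemmas 1 and 2, $\|x_i(s)-x_i(t)\|^2\le BD_i/\underline w$ for $s\in[t,t+T]$. For such $s$ and $i\ne j$,

$$\|x_i(t)-x_j(t)\|^2\le4\Big(\frac{BD}{\underline w}+\|x_i(s)-\hat x_j(s)\|^2+\|e_j(s)\|^2\Big).$$

If $\int_t^{t+T}a_{ij}\ge a$, averaging over $s$ with weight $a_{ij}(s)$ gives

$$\|x_i(t)-x_j(t)\|^2\le4(B+1/a)D/\underline w .$$

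Any two agents are joined by fewer than $N$ such links. Taking $\eta=x_1(t)$ in (10), we obtain

$$V(t)\le KD,\qquad K=\frac{4N^3(B+1/a)(\kappa+N)}{\delta^N}.$$

For $s\in[t,t+T]$, (11) and the monotonicity of $W$ give $W(t+T)\le V(t)+D/2+Z(s)$. Assumption 2 implies $\bar d_iT\ge a$, so $1/(\beta T)\le3/(4a)\le K$. Averaging over $s$ and using (12), we get

$$W(t+T)\le\Big(K+\frac12\Big)D+\frac1T\int_t^{t+T}Z\le\frac{3K}{1-\nu}\big(W(t)-W(t+T)\big).$$

Since $\log(1+u)\ge u/2$ on $[0,1]$, it follows that

$$W(t+T)\le e^{-(1-\nu)/(6K)}W(t)=e^{-2\alpha(\kappa)T}W(t).$$

Together with (10), this proves (9).

In the fixed balanced case, $w_i\equiv\hat w_i\equiv\bar m$. Use the inequality

$$\|x_j-x_i\|^2\le(1+\nu)\big(\|\hat x_j-x_i\|^2+\|e_j\|^2/\nu\big),$$

then (1), and then (10) with $\eta$ the mean of the $x_i$. This gives

$$(1+\nu)\sum_i\Big(p_i+\frac{r_i}\nu\Big)\ge\bar m\sum_{i,j}a_{ij}\|x_i-x_j\|^2\ge\frac{4\lambda_2}{\kappa}V .$$

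So (12) yields $\dot W\le-2\alpha V-\beta Z$ with the stated $\alpha$. Finally, $\kappa\ge1$, $\lambda_2\le2\min_i\bar d_i$ and $3\nu^2(1-\nu)\le1$ imply $\beta\ge2\alpha$. Hence $\dot W\le-2\alpha W$. ∎

### B. Removing the dependence on the costs

Fix any $\mu>1$. The agents run one copy of (2), (4), (5) on the original costs forever. We call it the *monitor* and keep the notation $x_i$ for its estimates.

Each agent also holds a *stage* $S\in\{1,2,4,\dots\}$, initially $1$, and stages are flooded. An agent that changes its stage abandons the work of the old one. Messages carry a tag with their copy and stage. Apart from the monitor and the flooding of stages, an agent ignores input from agents in other stages.

Let $\zeta:\mathbb R^n\to[0,1]$ be a $C^2$ function that equals $1$ for $\|u\|\le1$ and $0$ for $\|u\|\ge2$, with $\|\nabla\zeta\|\le2$ and $\|\nabla^2\zeta\|\le6$. For example, take $\zeta=1-10s^3+15s^4-6s^5$ for $s=\|u\|-1\in[0,1]$. In stage $S$, agent $i$ takes the following steps.

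*Step 1 (time $S$).* It sets

$$c_i=x_i(S),\qquad H_i=\nabla^2f_i(c_i),\qquad\rho_i=\frac1S\min\Big\{1,\frac{m_i}{18\ell_i(c_i)}\Big\}.$$

With $Q_i$ the second-order Taylor polynomial of $f_i$ at $c_i$, it forms

$$\tilde f_i(x)=Q_i(x)+\zeta\Big(\frac{x-c_i}{\rho_i}\Big)\big(f_i(x)-Q_i(x)\big).$$

Then $\tilde f_i=f_i$ for $\|x-c_i\|\le\rho_i$. For $\|x-c_i\|\le2\rho_i$, the value, gradient and Hessian of $f_i-Q_i$ are bounded by $\frac43\ell_i\rho_i^3$, $2\ell_i\rho_i^2$ and $2\ell_i\rho_i$, where $\ell_i=\ell_i(c_i)$. The product rule gives

$$\|\nabla^2\tilde f_i(x)-H_i\|\le18\ell_i\rho_i\le m_i/S\qquad\text{for all }x. \tag{13}$$

*Step 2 (times $S$ to $2S$).* It runs an *averaging copy* of (2), (4), (5) on the space of symmetric matrices, with cost $\frac12\|X-H_i\|_F^2$ and initial weight $1$. Let $X_i$ and $v_i>0$ be its estimate and weight at time $2S$. If all agents take part, then (3) gives

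$$\sum_iv_i=N,\qquad\sum_iv_iX_i=\sum_iH_i. \tag{14}$$

*Step 3 (from time $2S$).* The matrices $X_i$ are flooded in lexicographic order. Let $P_i$ be the one currently held by agent $i$.

*Step 4 (time $3S$).* It tests whether

$$\frac1\mu P_i\preceq X_i-\frac{m_i}{v_iS}I\qquad\text{and}\qquad X_i+\frac{m_i}{v_iS}I\preceq\mu P_i. \tag{15}$$

If so, then $P_i\succ0$. By (13), the function $g_i(x)=\tilde f_i(x)+\frac12x^\top(v_iX_i-H_i)x$ then satisfies

$$\frac{v_i}\mu P_i\preceq\nabla^2g_i(x)\preceq\mu v_iP_i\qquad\text{for all }x. \tag{16}$$

The agent starts a *fast copy* of (2), (4), (5) with cost $z\mapsto g_i(P_i^{-1/2}z)$ and initial weight $v_i/\mu$. Call its estimate $z_i$.

The output of agent $i$ is $\xi_i=P_i^{-1/2}z_i$ while a fast copy is running, and $\xi_i=x_i$ otherwise.

An agent in stage $S$ raises an *alarm* at time $t$ in any of these cases:

- (A1) it has just adopted stage $S$, and $t\ge S$;
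- (A2) $t\ge S$ and $\|x_i(t)-c_i\|\ge\rho_i\big(1-\frac S{2t}\big)$;
- (A3) $t=3S$ and (15) fails;
- (A4) $t>3S$ and $P_i$ changes.

It then moves to the smallest power of two that is at least $2t$. Alarms in stage $S$ occur only at times $t\ge S$, so an alarm always increases the stage. A stage created at time $t$ lies in $[2t,4t)$. Hence only finitely many alarms occur on a bounded time interval.

To bound the transient we need a few constants, which the agents do not use. By Theorem 1, the monitor stays in a compact set $\mathcal C$ and satisfies

$$\|x_i(t)-x^*\|\le E_0(t):=C_0e^{-\alpha(\kappa)t},\qquad t\ge t_w .$$

Let $\rho_0>0$ be the infimum of $\min\{1,m_i/(18\ell_i(c))\}$ over all $i$ and all $c\in\mathcal C$. Then $\rho_iS\ge\rho_0$ in every stage.

The averaging copy has condition number $1$, and its value of $W_0$ is bounded uniformly over $c_1,\dots,c_N\in\mathcal C$. Assumption 2 is invariant under time shifts. So Lemma 2 and Theorem 1 give a constant $C_1$, independent of $S$, with the following property. If all agents run Step 2 with $S\ge t_w$, then

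$$v_i\ge\tfrac12\delta^N,\qquad\|X_i-\bar H\|\le E_1(S):=C_1e^{-\alpha(1)S},\qquad\text{where }\bar H=\frac1N\sum_iH_i\succeq\bar mI. \tag{17}$$

Let $S_0$ be the smallest power of two such that $S_0>\max\{1,4t_w\}$ and, for all $t\ge S_0$,

$$8tE_0(t)\le\rho_0,\qquad\frac{2E_1(t)}{\bar m}+\frac{2N}{\delta^Nt}\le1-\frac1\mu. \tag{18}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with the local information described in Section III. For every $\sigma\in(0,1)$ and $\mu>1$, the algorithm has the following properties.*

*(i) Each agent runs at most two copies at a time, and in each copy its events are at least $\tau_i=\sigma/(4\bar d_i)$ apart. All but finitely many messages consist of $n+1$ real numbers and a tag.*

*(ii) There are $t_*\le24S_0$ and $C<\infty$ such that*

$$\|\xi_i(t)-x^*\|\le Ce^{-\alpha_*(t-t_*)}\qquad\text{for all }i\text{ and }t\ge t_*, \tag{19}$$

*where $\alpha_*=\alpha(\mu^2N)$ is given by (8). The rate $\alpha_*$ is independent of the costs and of $n$, whereas $t_*$ and $C$ may depend on them.*

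*(iii) If the graph is fixed and balanced, in particular if it is fixed and undirected, then (19) holds with*

$$\alpha_*=\frac{1-\sqrt\sigma}{1+\sqrt\sigma}\cdot\frac{\lambda_2}{\mu^2}.$$

*Proof:* We first claim that if all agents hold the same stage $S\ge S_0$ at some time before $S$, then no further alarm occurs. Until a first such alarm, all agents carry out stage $S$ together, so (A1) is impossible. For $t\ge S$, (18) gives

$$\|x_i(t)-c_i\|\le2E_0(S)\le\frac{\rho_0}{4S}\le\frac{\rho_i}4,$$

which excludes (A2). Step 3 is complete by time $2S+NT<3S$, which excludes (A4).

By (17), both $X_i$ and $P_i$ are within $E_1(S)$ of $\bar H$. Since $m_i\le N\bar m$, (17) and (18) give

$$\Big(2E_1(S)+\frac{m_i}{v_iS}\Big)I\preceq\Big(1-\frac1\mu\Big)\bar H .$$

This implies the first inequality in (15). Multiplied by $\mu$, it implies the second. So (A3) is excluded, and the claim is proved.

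Next we show that no stage exceeds $8S_0$. Recall that $S_0>4NT$. There are two cases.

*Case 1: a stage of at least $S_0$ is first created at a time $t_1\le2S_0$.* Every stage $S\ge S_0$ that is ever created satisfies

$$S\ge\max\{2t_1,S_0\}\ge t_1+S_0/2>t_1+2NT .$$

Hence no agent in such a stage raises an alarm up to time $t_1+2NT$. By flooding, all agents are in such stages by time $t_1+NT$. Thus no alarm occurs in $(t_1+NT,\,t_1+2NT]$.

At time $t_1+2NT$, all agents therefore hold one stage $S>t_1+2NT$, and by the claim it is final. It was created by time $t_1+NT$, so $S<4(t_1+NT)<9S_0$. As $S$ and $S_0$ are powers of two, $S\le8S_0$.

*Case 2: no stage of at least $S_0$ is created in $[0,2S_0]$.* Let $S\le S_0/2$ be the largest stage held in this interval. It exists by time $S/2$, so it reaches all agents by time $S/2+NT<S_0$. No agent raises an alarm in stage $S$ up to time $2S_0$, because that would create a larger stage.

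Hence all agents adopted $S$ in time and passed (15), and Step 3 was complete by time $2S+NT<2S_0$. The only alarm that could occur later is (A2). It did not occur at time $S_0$, so for $t\ge2S_0$, (18) gives

$$\|x_i(t)-c_i\|<\rho_i-\frac{\rho_iS}{2S_0}+2E_0(S_0)\le\rho_i-\frac{\rho_iS}{4S_0}\le\rho_i\Big(1-\frac S{2t}\Big).$$

So (A2) never occurs, and $S$ is final.

In both cases there is a final stage $S\le8S_0$, which all agents adopt and in which no alarm is raised. There are finitely many stages, and each averaging copy runs for a finite time. Each flooded value crosses each link at most once. Together with (5), this proves (i).

Consider the final stage. The absence of alarms has four consequences.

- Since (A1) never occurs, all agents took part in Steps 1 and 2. By (14), $\sum_ig_i=\sum_i\tilde f_i$.
- The largest of the $X_j$, say $P$, eventually reaches every agent. Since (A4) never occurs, $P_i=P$ for all $i$ at time $3S$.
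- Since (A3) never occurs, (16) holds for all $i$.
- Since (A2) never occurs and $x_i(t)\to x^*$, we have $\|x^*-c_i\|\le\rho_i$. Hence $\nabla\tilde f_i(x^*)=\nabla f_i(x^*)$.

Therefore $\sum_ig_i$ is strongly convex and its gradient vanishes at $x^*$.

From $t_*=3S\le24S_0$ on, all agents run the fast copy on the costs $g_i(P^{-1/2}z)$, whose sum is minimized at $P^{1/2}x^*$. By (16), these costs have convexity parameters $v_i/\mu$, whose mean is $1/\mu$ by (14). Their Hessians are at most $\mu v_iI\preceq\mu NI$ everywhere. Theorem 1 applies with $\kappa=\mu^2N$.

Multiplying by $P^{-1/2}$ changes only the constant in (9). Enlarging that constant to cover the interval $[t_*,t_*+t_w]$ proves (ii).

On a fixed balanced graph, the weights of the averaging copy are constant, so $v_i=1$. All costs of the fast copy then have convexity parameter $1/\mu$ and Hessians at most $\mu I$. The last part of Theorem 1 with $\kappa=\mu^2$ proves (iii). ∎

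**Remark 2.** *For a fixed network and fixed design parameters, $1/\alpha(\kappa)=O(\kappa)$. Thus (18) gives $S_0=O(\kappa\log\Gamma)$, where $\Gamma=2+\kappa+C_0/\rho_0+C_1/\bar m$. An accuracy $\epsilon<C$ is therefore reached by time*

$$O(\kappa\log\Gamma)+\alpha_*^{-1}\log(C/\epsilon).$$

*This does not contradict the lower bound in [4], which concerns first-order methods in unbounded dimension.*

**Remark 3.** *On a fixed undirected graph, the consensus flow $\dot x=-Lx$ has rate $\lambda_2$. The rate in (iii) tends to this value as $\sigma\to0$ and $\mu\to1$, at the price of shorter inter-event times and a longer transient. For general digraphs, the bound (8) is exponentially small in $N$.*

**Remark 4.** *The alarms never inspect the fast copy, so any other method can take its place. For example, on a fixed undirected graph whose extreme nonzero Laplacian eigenvalues $\lambda_2,\lambda_N$ are known, the method in [4] needs $O(\sqrt{\kappa\lambda_N/\lambda_2}\,\log(1/\epsilon))$ communication rounds. Used as the fast copy, it runs with $\kappa=\mu^2$.*

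## V. Example

We compare the rates analytically. Consider a ring of four agents with unit weights, so that $\bar d_i=2$ and the Laplacian eigenvalues are $0,2,2,4$. Choose $\sigma=1/9$ and $\mu=\sqrt2$. Then $\tau_i=1/72$, and Theorem 2(iii) gives $\alpha_*=1/2$. After the transient, the error bound falls by a factor $e$ every two time units. This takes at most $288$ broadcasts per agent, counting both running copies, for all costs that satisfy Assumption 1.

Now take $f_i(x)=\frac12x^\top\mathrm{diag}(1,\kappa)\,x-b_i^\top x$ with generic $b_i$ and $\kappa>1$. Run the ZGS flow with gain $\gamma$ and broadcast period $h$. Its two coordinates evolve by the matrices $I-\gamma hL$ and $I-\gamma hL/\kappa$. Convergence of the first requires $\gamma h<1/2$. The second then has an eigenvalue in $(1-1/\kappa,1)$. So, whatever the gain and the period, each factor $e$ asymptotically costs at least $\kappa-1$ broadcasts per agent.

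## VI. Conclusions

For strongly convex costs with locally Lipschitz Hessians, we gave a dynamic event-triggered algorithm that converges on every uniformly jointly strongly connected digraph, using a shared clock and local constants only. Its inter-event times have explicit lower bounds. Finitely many matrix messages equalize the local curvatures, after which the exponential rate depends only on the network and the design parameters. It remains open whether the shared clock can be removed, and whether a rate polynomial in $1/N$ is attainable on unbalanced digraphs in this model.
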